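\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{{\bm{\varepsilon}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Partially Exact Approximation Sets:\\ What does the other half of the objectives cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an optimization problem with a constant number~$p$ of objectives and finitely many images, all in $[2^{-M},2^M]^p$. It is known that, for $0<\eps\le1$, a set of $\OO((M/\eps)^{p-1})$ solutions suffices to approximate every feasible solution within a factor $1+\eps$ in all objectives and exactly in $\lceil p/2\rceil$ of them, where the exact objectives may depend on the solution.

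We determine how far the guarantee in the remaining objectives can be improved. Given tolerances $\eps_1\ge\dots\ge\eps_p\ge0$, we ask that every feasible solution be approximated with some permutation of the vector $(1+\eps_1,\dots,1+\eps_p)$. If the $\lfloor p/2\rfloor$ largest tolerances lie in $[2^{-M/2},1]$, we show that the number of solutions needed in the worst case is
\[
\Theta\Bigl(\prod_{i=1}^{p-1}\frac{M}{\eps_{\lceil i/2\rceil}}\Bigr)
=\Theta\Bigl(\frac M{\eps_1}\cdot\frac M{\eps_1}\cdot\frac M{\eps_2}\cdot\frac M{\eps_2}\cdots\Bigr).
\]
The lower bound is based on Descartes' rule of signs, and the upper bound on a new domination theorem for majority tournaments and symmetric matrices of low rank. Moreover, for objective values in $\{1,\dots,W\}$ and $1/W\le\eps\le1$, we show that $(1+\eps)$-approximation with exactness in $k>\lceil p/2\rceil$ solution-dependent objectives requires $\Theta(W^{2k-p-1}/\eps^{2(p-k)})$ solutions in the worst case. This bound is attained by shortest path and spanning tree instances with $\OO(\log W)$ edges.
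\end{abstract}

\section{Introduction}

The nondominated set of a multiobjective optimization problem is often too large to be listed or to be shown to a decision maker. It is therefore common to replace it by an \emph{approximation set}, which contains, for each feasible solution, a solution that is nearly as good in every objective. The basic quantitative question about such sets is how many solutions a given quality requires.

Suppose that the number~$p$ of objectives is constant and that the objective values are positive rationals of at most $M$~bits. Papadimitriou and Yannakakis~\cite{PY00} show that $\OO((M/\eps)^{p-1})$ solutions suffice for a guarantee of $1+\eps$ in all objectives, where $0<\eps\le1$. Herzel et al.~\cite{HBRTV21} obtain the same bound for sets that are, in addition, exact in one prescribed objective. Bazgan et al.~\cite{BHRTV24} prove that much more is possible if the exact objectives may depend on the approximated solution: within the same bound, one can be exact in $k=\lceil p/2\rceil$ objectives. They call such sets \emph{quasi-$k$-exact} and show that exponentially many solutions may be necessary for every larger~$k$.

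These results identify how many objectives can be exact, but they treat the other $\lfloor p/2\rfloor$ objectives alike. In particular, they do not tell how close to exact one can be in a further objective. With five objectives, for instance, one may ask for exactness in three objectives, a very small error~$\delta$ in a fourth, and an error~$\eps$ in the last one. The result of~\cite{BHRTV24}, applied with tolerance~$\delta$, yields $\OO((M/\delta)^4)$ solutions. We will see that the correct order is $(M/\eps)^2(M/\delta)^2$.

\smallskip

In this paper, we settle all questions of this kind up to constant factors. We prescribe a \emph{profile} $\eps_1\ge\dots\ge\eps_p\ge0$ and require that, for each feasible solution, the set contain a solution whose $j$-th largest relative error is at most~$\eps_j$ for all~$j$. If $\eps_1,\dots,\eps_{\lfloor p/2\rfloor}\in[2^{-M/2},1]$, we prove that the worst-case minimum cardinality of such a set is
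\begin{equation}\label{eq:intro}
\Theta\Bigl(\underbrace{\frac M{\eps_1}\cdot\frac M{\eps_1}\cdot\frac M{\eps_2}\cdot\frac M{\eps_2}\cdot\frac M{\eps_3}\cdots}_{p-1\text{ factors}}\Bigr).
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} also cover larger and infinite tolerances. The $\lceil p/2\rceil$ smallest tolerances do not occur in~\eqref{eq:intro}. Thus, exactness in half of the objectives costs only a constant factor in the worst case, for every such profile. Each of the other tolerances does occur, so none of them can be reduced by more than a constant factor without increasing the order of the cardinality. The bound of~\cite{BHRTV24} is the case $\eps_1=\dots=\eps_{\lfloor p/2\rfloor}$, which is the only case if $p\le3$. For comparison, a grid that assigns each tolerance to a fixed objective leads to the product $\frac M{\eps_1}\cdot\frac M{\eps_2}\cdots\frac M{\eps_{p-1}}$.

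The instances proving the lower bound consist of coefficient vectors of polynomials with a multiple root at~$1$. By Descartes' rule of signs, each increase of the multiplicity by two forces one more positive and one more negative coefficient, which explains why the factors in~\eqref{eq:intro} come in pairs. This sign property is classical and also underlies the neighborliness of cyclic polytopes~\cite{Gale63}. We use it at several scales simultaneously.

Showing that these instances are the worst possible takes more work. The existence proofs in~\cite{PY00,HBRTV21,BHRTV24} divide the objective space into cells and select a constant number of solutions per cell. In~\cite{BHRTV24}, this selection uses the theorem of Alon et al.~\cite{ABKKW06} that the majority tournament of a constant number of linear orders has a dominating set of constant size. We replace the relation of lying in the same cell by the support of an arbitrary symmetric matrix with nonzero diagonal, and the number of cells by the rank of this matrix (Theorem~\ref{thm:rank}). A suitable matrix is then obtained by the polynomial method, in the spirit of Frankl and Wilson~\cite{FW81}.

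We also quantify the intractability result of~\cite{BHRTV24}. For objective values in $\{1,\dots,W\}$, $1/W\le\eps\le1$, and $k>\lceil p/2\rceil$, we show that the worst-case minimum cardinality of a quasi-$k$-exact $(1+\eps)$-approximation set is $\Theta(W^{2k-p-1}/\eps^{2(p-k)})$ (Theorem~\ref{thm:integer}). The instances used in~\cite{BHRTV24} repeat the objectives of a biobjective instance and, hence, have at most~$W$ nondominated points. Finally, we show by an example with four objectives that no product formula like~\eqref{eq:intro} holds in general once an exact objective is prescribed (Proposition~\ref{prop:pinned}).

\smallskip

Guarantees given by a set of vectors of approximation factors have been studied before for the weighted sum scalarization~\cite{BRTV22}. Other recent work concerns smaller approximation sets under convexity~\cite{CLMQZ26} and the computation of one-exact sets for APX-hard problems~\cite{BCJ26}. Our results concern cardinalities only. An overview of approximation algorithms can be found in~\cite{HRT21}.

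\section{Preliminaries}

An \emph{instance} of a $p$-objective optimization problem is a pair $(X,f)$ of a nonempty set~$X$ of feasible solutions and a vector $f=(f_1,\dots,f_p)$ of objective functions $f_i\colon X\to\QQ_{>0}$, all of which are minimized. Throughout, $p$ is a constant and $q:=\lfloor p/2\rfloor$. Constants hidden in asymptotic notation depend only on~$p$, and logarithms are to base~$2$ unless indicated otherwise.

\begin{assum}\label{assum:M}
The set $f(X)$ is finite and contained in $[2^{-M},2^M]^p$, where $M$ is a positive integer.
\end{assum}

This holds, in particular, under the assumption of~\cite{HBRTV21,BHRTV24} that all objective values have encoding length at most~$M$. Our lower bounds in terms of~$M$ use only integer values in $\{1,\dots,2^M\}$.

\begin{definition}\label{def:profile}
A \emph{profile} is a vector $\beps=(\eps_1,\dots,\eps_p)$ with $\infty\ge\eps_1\ge\dots\ge\eps_p\ge0$. For $x,y\in X$, we write $x\preceq_\beps y$ if there is a permutation~$\pi$ of $\{1,\dots,p\}$ such that
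\[
f_{\pi(j)}(x)\le(1+\eps_j)\cdot f_{\pi(j)}(y)\qquad\text{for } j=1,\dots,p.
\]
A set $P\subseteq X$ is an \emph{$\beps$-profile approximation set} if, for each $y\in X$, there is some $x\in P$ with $x\preceq_\beps y$.
\end{definition}

The \emph{quasi-$k$-exact $(1+\eps)$-approximation sets} of~\cite{BHRTV24} correspond to the profile with $p-k$ entries~$\eps$ and $k$ entries~$0$. By sorting the ratios $f_i(x)/f_i(y)$, we see that
\begin{equation}\label{eq:count}
x\preceq_\beps y\iff
\bigl|\{i: f_i(x)>(1+\eps_j)\, f_i(y)\}\bigr|\le j-1\ \text{ for } j=1,\dots,p.
\end{equation}
For a profile whose first $q$ entries are positive, we set
\[
n_j:=1+\frac{M}{\log(1+\eps_j)}\quad(j=1,\dots,q),\qquad
\Phi(M,\beps):=\prod_{i=1}^{p-1}n_{\lceil i/2\rceil}.
\]
Here, $n_j=1$ if $\eps_j=\infty$, and $n_j=\Theta(M/\eps_j)$ if $\eps_j\le1$. Note that $\Phi(M,\beps)$ equals $n_1^2\cdots n_q^2$ for odd~$p$ and $n_1^2\cdots n_{q-1}^2\,n_q$ for even~$p$.

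\smallskip

For a real matrix~$A$, we denote the operator norm by $\norm A$, the Frobenius norm by $\norm A_2$, and the Schatten $4$-norm by $\norm A_4:=\norm{A^\top A}_2^{1/2}$. H\"older's inequality gives $|\tr(A_1A_2A_3A_4)|\le\prod_{i=1}^4\norm{A_i}_4$. We use the following two known results. The second one is a form of the solution of the Kadison--Singer problem by Marcus, Spielman, and Srivastava~\cite{MSS15}.

\begin{theorem}[Tucker~\cite{Tucker56}]\label{thm:tucker}
For every real skew-symmetric matrix~$B$, there is a vector $w\ge0$ such that $Bw\ge0$ and every entry of $w+Bw$ is positive.
\end{theorem}

\begin{theorem}[{Kyng, Luh, and Song~\cite[Corollary~1.6]{KLS20}}]\label{thm:kls}
For any vectors $u_1,\dots,u_m\in\RR^d$, there are signs $\xi_1,\dots,\xi_m\in\{-1,1\}$ such that
\[
\Bigl\lVert\sum_{i=1}^m\xi_i\,u_iu_i^\top\Bigr\rVert\le4\,\Bigl\lVert\sum_{i=1}^m(u_iu_i^\top)^2\Bigr\rVert^{1/2}.
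\]
\end{theorem}

\section{Existence of Profile Approximation Sets}\label{sec:existence}

In this section, we show that $\OO(\Phi(M,\beps))$ solutions always suffice. Subsection~\ref{subsec:rank} contains a general result on majority tournaments, which is applied to approximation sets in Subsection~\ref{subsec:profiles}.

\subsection{Dominating Sets and Matrices of Low Rank}\label{subsec:rank}

Let $p$ be odd and let $\le_1,\dots,\le_p$ be linear orders on a finite nonempty set~$V$. We write $x\to y$ if $x\le_i y$ holds for more than half of the indices~$i$. Thus, $y\to y$ for all~$y$, and exactly one of $x\to y$ and $y\to x$ holds if $x\ne y$.

\begin{theorem}\label{thm:rank}
Let $G\in\RR^{V\times V}$ be a symmetric matrix of rank~$\rho$ whose diagonal entries are all nonzero. Then there is a set $P\subseteq V$ of cardinality $\OO(\rho)$ such that, for each $y\in V$, some $x\in P$ satisfies both $x\to y$ and $G(x,y)\ne0$.
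\end{theorem}

For the all-ones matrix, this is the theorem of Alon et al.~\cite{ABKKW06}, apart from the dependence of the constant on~$p$. As in their proof, we start from a fractional solution obtained by linear programming duality. They round it by a sampling argument. To obtain a bound linear in~$\rho$, we instead shrink its support repeatedly, a strategy known from spectral sparsification (see, e.g.,~\cite{RR20}).

Set $\sigma_i(x,y):=1$ if $x\le_i y$ and $\sigma_i(x,y):=-1$ otherwise. For $y\in V$, define $t_y,g_y\in\RR^V$ by
\[
t_y(x):=\sgn\Bigl(\sum_{i=1}^p\sigma_i(x,y)\Bigr),\qquad g_y(x):=G(x,y).
\]
Then $t_y(x)=1$ if $x\to y$ and $t_y(x)=-1$ otherwise. Products of vectors are taken entrywise. For weights $w\in\RR_{\ge0}^V$, let $\langle u,v\rangle_w:=\sum_x w(x)u(x)v(x)$ and $\norm u_w:=\langle u,u\rangle_w^{1/2}$. If $S$ is the support of~$w$, this defines an inner product on~$\RR^S$, and we identify vectors in~$\RR^V$ with their restrictions to~$S$. For $\theta\ge0$, we call~$w$ \emph{$\theta$-good} if
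\[
\norm{g_y}_w>0\quad\text{and}\quad\langle t_yg_y,g_y\rangle_w\ge-\theta\,\norm{g_y}_w^2\qquad\text{for all } y\in V.
\]
Our goal is to find $\frac12$-good weights with a support of size $\OO(\rho)$.

The vectors $g_y$ span a space of dimension~$\rho$, but the vectors $t_yg_y$ may span all of~$\RR^V$. The next two lemmas show that they are nevertheless close to a space of small dimension. The first one rests on the boundedness of triangular truncation in the Schatten $4$-norm, a classical result of Matsaev (see~\cite{GK70}) whose short proof for this norm we include.

\begin{lemma}\label{lem:truncation}
Let $S\subseteq V$ and $y_1,\dots,y_K\in V$. Let $Z$ be a real matrix with rows $1,\dots,K$ and columns indexed by~$S$, and define $Z'$ by $Z'(\ell,x):=t_{y_\ell}(x)\,Z(\ell,x)$. Then $\norm{Z'}_4\le7^{p/2}\norm Z_4$.
\end{lemma}

\begin{proof}
For $i=1,\dots,p$, let $T_i$ be the linear map that multiplies the $(\ell,x)$-entry of a matrix by $\sigma_i(x,y_\ell)$. We first show that $\norm{T_iZ}_4\le\sqrt6\,\norm Z_4$. Consider the matrices
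\[
A:=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad
B:=\begin{pmatrix}0&T_iZ\\-(T_iZ)^\top&0\end{pmatrix},
\]
which are indexed by the disjoint union of $\{1,\dots,K\}$ and~$S$. Order this index set by sorting~$S$ according to~$\le_i$ and inserting each~$\ell$ after all $x\le_i y_\ell$ and before all other $x\in S$. In this order, $A+B$ is strictly lower triangular, so $\tr((A+B)^4)=0$. Since $A$ is symmetric and $B$ is skew-symmetric, we have $\tr(A^3B)=\tr(AB^3)=0$, $\tr(A^4)=\norm A_4^4$, and $\tr(B^4)=\norm B_4^4$. Expanding the fourth power therefore yields
\[
\norm A_4^4+\norm B_4^4=-4\tr(A^2B^2)-2\tr(ABAB)\le6\,\norm A_4^2\,\norm B_4^2.
\]
Hence, $\norm B_4\le\sqrt6\,\norm A_4$. The bound on~$T_i$ follows because $\norm A_4^4=2\norm Z_4^4$ and $\norm B_4^4=2\norm{T_iZ}_4^4$.

Now write the majority function on $\{-1,1\}^p$ as a multilinear polynomial $\sum_{I}c_I\prod_{i\in I}\sigma_i$, where $I$ ranges over the subsets of $\{1,\dots,p\}$. By Parseval's identity, $\sum_Ic_I^2=1$. Since $Z'=\sum_Ic_I\bigl(\prod_{i\in I}T_i\bigr)Z$, the Cauchy--Schwarz inequality gives
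\[
\norm{Z'}_4\le\sum_I|c_I|\,6^{|I|/2}\,\norm Z_4\le\Bigl(\sum_I6^{|I|}\Bigr)^{1/2}\norm Z_4=7^{p/2}\norm Z_4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:width}
Let $w$ be weights with support~$S$, let $E\subseteq\RR^S$ be a subspace of dimension at most~$\rho$, and let $0<\eta\le1$. Then there is a subspace~$F$ with $E\subseteq F\subseteq\RR^S$ and $\dim F\le2\cdot49^p\rho/\eta^4$ such that, for all $y\in V$ and $v\in E$, the $\norm\cdot_w$-distance from $t_yv$ to~$F$ is at most $\eta\norm v_w$.
\end{lemma}

\begin{proof}
Scaling coordinate~$x$ by $\sqrt{w(x)}$ commutes with multiplication by~$t_y$, so we may assume that $\langle\cdot,\cdot\rangle_w$ is the standard inner product on~$\RR^S$. Choose an inclusion-maximal orthonormal family $e_1,\dots,e_K$ (possibly empty) with the following property: for each~$\ell$, there are $y_\ell\in V$ and a unit vector $v_\ell\in E$ with $\langle e_\ell,t_{y_\ell}v_\ell\rangle>\eta$. For every $y\in V$ and every unit vector $v\in E$, the component of $t_yv$ orthogonal to $e_1,\dots,e_K$ has norm at most~$\eta$, since it could otherwise be normalized and added to the family. Consequently, $F:=E+\operatorname{span}\{e_1,\dots,e_K\}$ has the required distance property.

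It remains to bound~$K$, and we may assume $K\ge1$. Let $Z$ be the matrix with rows $e_1,\dots,e_K$, so that $\norm Z_4^2=\sqrt K$. Let $Z'$ be as in Lemma~\ref{lem:truncation} and let $\Pi$ be the orthogonal projection onto~$E$. The inner product of the $\ell$-th row of $Z'\Pi$ with~$v_\ell$ equals $\langle e_\ell,t_{y_\ell}v_\ell\rangle$, so this row has norm greater than~$\eta$. Thus,
\[
\eta^2K\le\norm{Z'\Pi}_2^2=\tr\bigl((Z')^\top Z'\,\Pi\bigr)\le\norm{Z'}_4^2\,\norm\Pi_2\le7^p\sqrt{K}\sqrt{\rho}.
\]
This gives $K\le49^p\rho/\eta^4$, and the claim follows from $\dim F\le\rho+K$.
\end{proof}

We can now remove a constant fraction of the support of good weights at a small loss in quality.

\begin{lemma}\label{lem:shrink}
Let $w$ be $\theta$-good with a support of size~$N$, and let $\eta:=(64\cdot49^p\rho/N)^{1/6}$. If $\theta+3\eta\le1$, then there are $(\theta+3\eta)$-good weights with a support of size at most $3N/4$.
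\end{lemma}

\begin{proof}
Let $S$ be the support of~$w$ and apply Lemma~\ref{lem:width} to $E:=\operatorname{span}\{g_y:y\in V\}\subseteq\RR^S$. The resulting space~$F$ has dimension $d\le2\cdot49^p\rho/\eta^4=\eta^2N/32$. Let $\varphi_1,\dots,\varphi_d$ be a basis of~$F$ that is orthonormal with respect to $\langle\cdot,\cdot\rangle_w$, and set
\[
u_x:=\sqrt{w(x)}\,\bigl(\varphi_1(x),\dots,\varphi_d(x)\bigr)^\top\qquad\text{for }x\in S.
\]
Then $\sum_{x\in S}u_xu_x^\top$ is the identity matrix and, in particular, $\sum_{x\in S}u_x^\top u_x=d$. Hence, the set $S':=\{x\in S:u_x^\top u_x\le\eta^2/16\}$ has at least $N/2$ elements. Moreover, $\norm{\sum_{x\in S'}(u_xu_x^\top)^2}\le\eta^2/16$. By Theorem~\ref{thm:kls}, there are signs $\xi(x)$, $x\in S'$, with $\norm{\sum_{x\in S'}\xi(x)u_xu_x^\top}\le\eta$. Setting $\xi(x):=0$ for $x\notin S'$, this means that
\begin{equation}\label{eq:signs}
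|\langle\xi v,v'\rangle_w|\le\eta\,\norm v_w\norm{v'}_w\qquad\text{for all }v,v'\in F.
\end{equation}
After replacing $\xi$ by~$-\xi$ if necessary, we have $\xi(x)=-1$ for at least $N/4$ elements of~$S$. Thus, $w':=(1+\xi)w$ is nonnegative and has a support of size at most $3N/4$.

Fix $y\in V$ and let $g:=g_y/\norm{g_y}_w\in F$. By~\eqref{eq:signs}, we have $\norm g_{w'}^2\ge1-\eta>0$. Write $t_yg=v+e$, where $v$ is the orthogonal projection of $t_yg$ onto~$F$. Then $\norm v_w\le1$ and $\norm e_w\le\eta$. Using~\eqref{eq:signs} for~$v$ and the Cauchy--Schwarz inequality for~$e$, we obtain
\[
\langle t_yg,g\rangle_{w'}=\langle t_yg,g\rangle_w+\langle\xi v,g\rangle_w+\langle\xi e,g\rangle_w\ge-(\theta+2\eta).
\]
Finally, $\theta+3\eta\le1$ implies that $\theta+2\eta\le(\theta+3\eta)(1-\eta)\le(\theta+3\eta)\norm g_{w'}^2$. Hence, $w'$ is $(\theta+3\eta)$-good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
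Define $B(y,x):=t_y(x)\,G(x,y)^2$ for $x\ne y$ and $B(y,y):=0$. Since $G$ is symmetric, $B$ is skew-symmetric. For the vector~$w$ from Theorem~\ref{thm:tucker} and every $y\in V$, we have
\[
\langle t_yg_y,g_y\rangle_w=(Bw)(y)+w(y)\,G(y,y)^2>0.
\]
This also forces $\norm{g_y}_w>0$, so $w$ is $0$-good.

We apply Lemma~\ref{lem:shrink} as long as the support has more than $64\cdot132^6\cdot49^p\rho$ elements. In each step, $\eta<\frac1{132}$, and $\eta$ grows by a factor of at least $(4/3)^{1/6}>22/21$ from one step to the next. Therefore, the sum of the values of~$\eta$ up to and including any given step is less than $\frac{22}{132}=\frac16$. This shows that $\theta+3\eta\le\frac12$ in each step, so the lemma is always applicable. The process ends with $\frac12$-good weights~$w$ whose support~$P$ has cardinality $\OO(\rho)$. For each $y\in V$,
\[
2\sum_{x\in P:\;x\to y}w(x)\,G(x,y)^2=\norm{g_y}_w^2+\langle t_yg_y,g_y\rangle_w\ge\tfrac12\norm{g_y}_w^2>0,
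\]
so some $x\in P$ satisfies $x\to y$ and $G(x,y)\ne0$.
\end{proof}

\subsection{An Upper Bound for Every Profile}\label{subsec:profiles}

To apply Theorem~\ref{thm:rank}, we need a symmetric matrix of low rank whose nonzero entries certify that the majority winner of a pair approximates the loser. The idea is that, for a majority winner, a violation of one of the inequalities in~\eqref{eq:count} can be detected by an equation.

\begin{theorem}\label{thm:upper}
Let $(X,f)$ be an instance of a $p$-objective optimization problem that satisfies Assumption~\ref{assum:M}, and let $\beps$ be a profile whose first $\lfloor p/2\rfloor$ entries are positive. Then $(X,f)$ admits an $\beps$-profile approximation set of cardinality $\OO(\Phi(M,\beps))$.
\end{theorem}

\begin{proof}
By keeping one solution per image, we may assume that $X$ is finite. For $j=1,\dots,q$, let $h_j$ be the largest number of the form~$2^m$, $m\in\ZZ$, with $h_j\le\min\{M,\log(1+\eps_j)\}$, and set
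\[
r_{ij}(x):=\Bigl\lfloor\frac{\log f_i(x)}{h_j}\Bigr\rfloor\qquad\text{for } i=1,\dots,p.
\]
The function $r_{ij}$ takes at most $2M/h_j+2\le6n_j$ values, and
\begin{equation}\label{eq:round}
f_i(x)>(1+\eps_j)f_i(y)\ \Longrightarrow\ r_{ij}(x)>r_{ij}(y)\ \Longrightarrow\ f_i(x)>f_i(y).
\end{equation}
For $j<q$, the number $h_j$ is an integer multiple of $h_{j+1}$, so $r_{ij}(x)>r_{ij}(y)$ also implies $r_{i,j+1}(x)>r_{i,j+1}(y)$. Consequently, the numbers
\[
a_j(x,y):=\bigl|\{i:r_{ij}(x)>r_{ij}(y)\}\bigr|
\]
satisfy
\begin{equation}\label{eq:chain}
a_1(x,y)\le a_2(x,y)\le\dots\le a_q(x,y)\le\bigl|\{i:f_i(x)>f_i(y)\}\bigr|.
\end{equation}

\emph{Case 1: $p=2q+1$.} For each~$i$, let $\le_i$ be a linear order on~$X$ that sorts the solutions by nondecreasing $f_i$-value. Define
\[
G(x,y):=\prod_{j=1}^q\bigl(j-a_j(x,y)\bigr)\bigl(j-a_j(y,x)\bigr),
\]
where the empty product (for $p=1$) equals~$1$. This matrix is symmetric, and its diagonal entries are $(q!)^2\ne0$. The $0/1$-matrix of the relation $r_{ij}(x)>r_{ij}(y)$ has at most $6n_j$ distinct rows. Hence, the matrix $(j-a_j(x,y))_{x,y}$ and its transpose have rank at most $6pn_j+1\le7pn_j$. Since the rank is submultiplicative under entrywise products, the rank of~$G$ is at most $\prod_{j=1}^q(7pn_j)^2=\OO(\Phi(M,\beps))$.

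By Theorem~\ref{thm:rank}, it now suffices to show that $x\to y$ and $G(x,y)\ne0$ imply $x\preceq_\beps y$. Since $x\to y$, at most~$q$ objectives satisfy $f_i(x)>f_i(y)$. This proves the inequalities in~\eqref{eq:count} for $j>q$. Since $G(x,y)\ne0$, we have $a_j(x,y)\ne j$ for all $j\le q$. By~\eqref{eq:chain}, $a_q(x,y)\le q$, and hence $a_q(x,y)\le q-1$. Likewise, if $a_{j+1}(x,y)\le j$, then $a_j(x,y)\le j$ by~\eqref{eq:chain}, and hence $a_j(x,y)\le j-1$. By downward induction, $a_j(x,y)\le j-1$ for all $j\le q$. Together with~\eqref{eq:round}, this proves the remaining inequalities in~\eqref{eq:count}.

\emph{Case 2: $p=2q$.} Partition $X$ into at most $6n_q$ classes according to the value of~$r_{pq}$. By~\eqref{eq:round}, any two solutions $x,y$ in the same class satisfy $f_p(x)\le(1+\eps_q)f_p(y)$. Apply Case~1 to each class, using the $2(q-1)+1$ objectives $f_1,\dots,f_{p-1}$ and the profile $(\eps_1,\dots,\eps_{q-1},0,\dots,0)$. The union of the resulting sets has cardinality $\OO(n_1^2\cdots n_{q-1}^2n_q)$. It is an approximation set for the profile $(\eps_1,\dots,\eps_q,0,\dots,0)$ and, therefore, also for~$\beps$.
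\end{proof}

\section{Minimum Cardinalities in the Worst Case}\label{sec:lower}

We now turn to lower bounds. In Subsection~\ref{subsec:tight}, we show that Theorem~\ref{thm:upper} is tight. In Subsection~\ref{subsec:integer}, the same construction is used for quasi-$k$-exact sets with $k>\lceil p/2\rceil$. Subsection~\ref{subsec:pinned} examines the effect of prescribing an exact objective. Throughout this section, $p\ge2$.

\subsection{A Matching Lower Bound}\label{subsec:tight}

The following lemma provides many points any two of which violate an additive version of~\eqref{eq:count} in both directions.

\begin{lemma}\label{lem:construction}
Let $L\ge0$ and $\delta_1,\dots,\delta_q\in(0,\infty]$. Then there are an integer $\ell\ge0$ and vectors $v^1,\dots,v^\ell\in\RR^p$ such that, with $z(A):=\sum_{m\in A}v^m$ for $A\subseteq\{1,\dots,\ell\}$,
\begin{enumerate}
\item[1)] $2^\ell=\Theta\bigl(\prod_{i=1}^{p-1}(1+L/\delta_{\lceil i/2\rceil})\bigr)$,
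\item[2)] $\sum_{m=1}^\ell\norm{v^m}_\infty\le L$, and
\item[3)] for any two distinct subsets $A,A'$, there is some $j\le q$ such that at least $j$ entries of $z(A)-z(A')$ are greater than~$\delta_j$.
\end{enumerate}
If all $\delta_j$ are integers, then the vectors can be chosen in~$\ZZ^p$.
\end{lemma}

\begin{proof}
Identify $z\in\RR^p$ with the polynomial $z_1+z_2\tau+\dots+z_p\tau^{p-1}$. For $i=1,\dots,p-1$, let $b^i\in\ZZ^p$ be the coefficient vector of $(\tau-1)^i$. These vectors are linearly independent and satisfy $\norm{b^i}_\infty\le2^i$. We equip their span with the norm $|\sum_i\lambda_ib^i|_*:=\max_i|\lambda_i|$. For $j=1,\dots,q$, let
\[
U_j:=\operatorname{span}\{b^i:2j-1\le i\le p-1\}.
\]
A nonzero polynomial in~$U_j$ has a root of multiplicity at least $2j-1$ at $\tau=1$. By Descartes' rule of signs, the number of positive roots, counted with multiplicity, is at most the number of sign changes in the sequence of nonzero coefficients. Hence, there are $2j$ coefficients of alternating sign, and $j$ of them are positive. The $j$-th largest entry is, therefore, a positive continuous function on the compact set $\{z\in U_j:|z|_*=1\}$. By homogeneity, there is a positive integer~$C$ depending only on~$p$ such that, for all $j\le q$,
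\begin{equation}\label{eq:descartes}
\text{every nonzero }z\in U_j\text{ has at least $j$ entries greater than }|z|_*/C.
\end{equation}

For $i=1,\dots,p-1$, let $\ell_i$ be the largest nonnegative integer with $2^{\ell_i}\le1+L/(2^pC\delta_{\lceil i/2\rceil})$. In particular, $\ell_i=0$ if $\delta_{\lceil i/2\rceil}=\infty$. Let $\ell:=\sum_i\ell_i$, and let $v^1,\dots,v^\ell$ be the vectors
\[
2^m\,C\,\delta_{\lceil i/2\rceil}\,b^i\qquad(1\le i\le p-1,\ 0\le m<\ell_i).
\]
Property~1) and the integrality statement are immediate. The maximum norms of the vectors belonging to the index~$i$ sum to at most $L\cdot2^{i-p}$, which gives~2).

For~3), write $z(A)-z(A')=\sum_i\lambda_ib^i$. Since binary representations are unique, not all~$\lambda_i$ vanish. Let $i$ be the smallest index with $\lambda_i\ne0$ and let $j:=\lceil i/2\rceil\le q$. Then $i\ge2j-1$, so $z(A)-z(A')\in U_j$. Moreover, $\delta_j$ is finite and $\lambda_i$ is an integer multiple of $C\delta_j$, so $|z(A)-z(A')|_*\ge C\delta_j$. The claim follows from~\eqref{eq:descartes}.
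\end{proof}

Using these points as logarithms of objective values yields instances in which no solution can be omitted.

\begin{theorem}\label{thm:lower}
Let $M$ be a positive integer and let $\beps$ be a profile with $\eps_{\lfloor p/2\rfloor}\ge2^{-M/2}$. Then there is an instance of a $p$-objective optimization problem with objective values in $\{1,\dots,2^M\}$ for which every $\beps$-profile approximation set has cardinality $\Omega(\Phi(M,\beps))$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:construction} with $L:=M/4$ and $\delta_j:=2\log(1+\eps_j)$. Let $X$ be the set of all subsets of $\{1,\dots,\ell\}$. Since $1+L/\delta_j\ge n_j/8$, we have $|X|=\Omega(\Phi(M,\beps))$. Define
\[
f_i(A):=\bigl\lceil2^{\,3M/4+z_i(A)}\bigr\rceil\qquad\text{for }i=1,\dots,p.
\]
All exponents lie in $[M/2,M]$. Thus, $f_i(A)\in\{1,\dots,2^M\}$, and rounding increases each value by a factor of at most $1+2^{-M/2}\le1+\eps_q$. For distinct $A,A'\in X$, there is some $j\le q$ such that $z_i(A)-z_i(A')>\delta_j$ for at least~$j$ indices~$i$. Then $\eps_j$ is finite, and each of these indices satisfies
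\[
\frac{f_i(A)}{f_i(A')}>\frac{(1+\eps_j)^2}{1+\eps_q}\ge1+\eps_j.
\]
By~\eqref{eq:count}, $A\preceq_\beps A'$ does not hold. Consequently, $X$ is the only $\beps$-profile approximation set.
\end{proof}

Some lower bound on $\eps_{\lfloor p/2\rfloor}$ is necessary here, since an instance with values in $\{1,\dots,2^M\}$ has at most $2^{pM}$ images. Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:intro}. The following special case gives the cost of making a quasi-$\lceil p/2\rceil$-exact set nearly exact in further objectives.

\begin{corollary}\label{cor:twolevel}
Let $\lceil p/2\rceil<k\le p$ and $2^{-M/2}\le\delta\le\eps\le1$. Consider sets that contain, for each feasible solution, a solution approximating it within $1+\eps$ in all objectives, within $1+\delta$ in at least $k$ objectives, and exactly in at least $\lceil p/2\rceil$ objectives. Over all instances satisfying Assumption~\ref{assum:M}, the worst-case minimum cardinality of such a set is
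\[
\Theta\Bigl(\Bigl(\frac M\eps\Bigr)^{p-1}\Bigl(\frac\eps\delta\Bigr)^{2k-p-1}\Bigr).
\]
The same holds if the exactness requirement is dropped.
\end{corollary}

\begin{proof}
With or without the exactness requirement, the corresponding profile has $\eps_j=\eps$ for $j\le p-k$ and $\eps_j=\delta$ for $p-k<j\le q$. Thus, $\Phi(M,\beps)$ consists of $2(p-k)$ factors of order $M/\eps$ and $2k-p-1$ factors of order $M/\delta$.
\end{proof}

\subsection{Exactness in More Than Half of the Objectives}\label{subsec:integer}

For $k>\lceil p/2\rceil$, quasi-$k$-exact sets may need a number of solutions that is exponential in the encoding length of the objective values~\cite{BHRTV24}. We now determine the order of this number for integer-valued objectives. Here, we use the points from Lemma~\ref{lem:construction} without exponentiation. Since they are subset sums, they arise from very small combinatorial instances.

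\begin{theorem}\label{thm:integer}
Let $\lceil p/2\rceil<k\le p$, let $W\ge2$ be an integer, and let $1/W\le\eps\le1$. Over all $p$-objective instances with objective values in $\{1,\dots,W\}$, the worst-case minimum cardinality of a quasi-$k$-exact $(1+\eps)$-approximation set is
\[
\Theta\Bigl(\frac{W^{2k-p-1}}{\eps^{2(p-k)}}\Bigr).
\]
The lower bound is attained by instances of the shortest path problem and of the minimum spanning tree problem on multigraphs with $\OO(\log W)$ edges and nonnegative integer costs.
\end{theorem}

\begin{proof}
Let $s:=p-k$ and $d:=2k-p-1=p-2s-1$. Then $s<q$ and $d\ge1$.

\emph{Lower bound.} Let $W_0:=\lceil W/2\rceil$. Apply Lemma~\ref{lem:construction} with $L:=W_0-1$, with $\delta_j:=\lceil\eps W\rceil$ for $j\le s$, and with $\delta_j:=1$ for $s<j\le q$. Since
\[
\frac W2\le1+L\le W\qquad\text{and}\qquad1+\frac L{\lceil\eps W\rceil}\ge\frac{W/2}{2\eps W}=\frac1{4\eps},
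\]
we have $2^\ell=\Omega(W^d/\eps^{2s})$ and $\ell=\OO(\log W)$. Write $v^m=v^m_+-v^m_-$, where $v^m_+$ and $v^m_-$ are the positive and negative parts of~$v^m$, and let $\mathbf 1$ denote the all-ones vector. Take vertices $0,1,\dots,\ell+1$. For $m=1,\dots,\ell$, join $m-1$ and~$m$ by two parallel edges with cost vectors $v^m_+$ and~$v^m_-$. Join $\ell$ and $\ell+1$ by one edge with cost vector $W_0\mathbf 1-\sum_mv^m_-$, which is positive by property~2) of the lemma.

The simple paths from~$0$ to $\ell+1$ are exactly the spanning trees of this multigraph. The path that uses the edge of cost~$v^m_+$ precisely for $m\in A$ has the image
\[
f(A)=W_0\mathbf 1+z(A)\in\{1,\dots,W\}^p.
\]
Let $A\ne A'$ and choose $j$ as in property~3). If $j\le s$, then $f_i(A)-f_i(A')>\eps W\ge\eps f_i(A')$ for some~$i$, so the factor $1+\eps$ is exceeded. If $j>s$, then $A$ is strictly worse than~$A'$ in at least $s+1$ objectives, so it is exact in at most $k-1$ objectives. Hence, all $2^\ell$ solutions are needed.

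\emph{Upper bound.} Let $\mu:=\lfloor\log W\rfloor$. For $e\in\{0,\dots,\mu\}^p$, let $X_e$ be the set of solutions with $2^{e_i}\le f_i(x)<2^{e_i+1}$ for all~$i$. On~$X_e$, the objective~$f_i$ takes at most $2^{e_i}\le W$ values. Choose $d$ objectives, including one for which $e_i$ is smallest, and partition~$X_e$ into classes on which these objectives are constant. At most $(m+1)^p$ vectors~$e$ have smallest entry $\mu-m$, so the total number of classes is at most
\[
W^{d-1}\sum_e2^{\min_ie_i}\le W^{d-1}\sum_{m=0}^{\mu}(m+1)^p\,2^{\mu-m}=\OO(W^d).
\]
Within a class, divide each of the other $2s+1$ objectives~$f_i$ by~$2^{e_i}$. The resulting instance satisfies Assumption~\ref{assum:M} with $M=1$. By Theorem~\ref{thm:upper}, in the special case that goes back to~\cite{BHRTV24}, it has a quasi-$(s+1)$-exact $(1+\eps)$-approximation set of cardinality $\OO(\eps^{-2s})$. Together with the $d$ constant objectives, this yields exactness in $d+s+1=k$ objectives. The union over all classes has the required cardinality.
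\end{proof}

For fixed~$\eps$, the first step beyond $\lceil p/2\rceil$ exact objectives thus requires $\Theta(W)$ solutions in the worst case if $p$ is even and $\Theta(W^2)$ solutions if $p$ is odd. Each further step costs a factor of order~$W^2$.

\subsection{Prescribing an Exact Objective}\label{subsec:pinned}

For the profile $(\eps,\dots,\eps,0)$, the worst-case cardinality keeps its order if the exact objective is prescribed~\cite{HBRTV21}. This fails for general profiles. For $p=4$, the profile $(\infty,\eps,\eps,0)$ requires $\Theta(M/\eps)$ solutions in the worst case by Theorems~\ref{thm:upper} and~\ref{thm:lower}, provided that $2^{-M/2}\le\eps\le1$. We show that, if its entry~$0$ is assigned to~$f_1$, the worst-case cardinality is no longer of the order of any integer power of~$M/\eps$.

A sequence $a^1,\dots,a^N$ of integer triples is \emph{$2$-increasing} if, for all $m<m'$, the inequality $a^m_i<a^{m'}_i$ holds for at least two indices~$i$. Let $\Lambda(n)$ be the maximum length of such a sequence in $\{1,\dots,n\}^3$. Determining $\Lambda(n)$ is a problem of Loh. It is known that $\lfloor\sqrt n\rfloor^3\le\Lambda(n)\le n^2$ (see~\cite[Proposition~1.4]{GL21}), and Gowers and Long~\cite[Theorem~1.13]{GL21} prove that $\Lambda(n)\le n^{2-c}$ for an absolute constant $c>0$.

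\begin{proposition}\label{prop:pinned}
Let $p=4$ and $2^{-M/4}\le\eps\le1$. Write $x\,R\,y$ if $f_1(x)\le f_1(y)$ and, for at least two $i\in\{2,3,4\}$, $f_i(x)\le(1+\eps)f_i(y)$. Over all instances satisfying Assumption~\ref{assum:M}, the worst-case minimum cardinality of a set that contains, for each $y\in X$, some~$x$ with $x\,R\,y$ is in $\Omega((M/\eps)^{3/2})$ and in $\OO((M/\eps)^{2-c})$.
\end{proposition}

\begin{proof}
For the upper bound, scan one solution per image in order of nondecreasing $f_1$-value, and select~$y$ unless $x\,R\,y$ holds for some solution~$x$ selected earlier. The selected solutions form a set as required. If $x$ is selected before~$y$, then $f_i(x)>(1+\eps)f_i(y)$ for at least two $i\in\{2,3,4\}$. Hence, the triples
\[
\bigl(1+\lfloor\log_{1+\eps}(2^M/f_i(x))\rfloor\bigr)_{i=2,3,4}
\]
of the selected solutions form a $2$-increasing sequence with positive entries in $\OO(M/\eps)$.

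For the lower bound, let $n:=1+\lfloor M/(6\log(1+\eps))\rfloor=\Theta(M/\eps)$. Since $\log(1+\eps)\ge\eps$, we have $n\le2^{M/4}(1+M/6)\le2^{M/2}$. Take a $2$-increasing sequence $a^1,\dots,a^N$ in $\{1,\dots,n\}^3$ with $N=\Lambda(n)\le2^M$, and define solutions $x^1,\dots,x^N$ by
\[
f_1(x^m):=m,\qquad f_{i+1}(x^m):=\bigl\lceil2^M(1+\eps)^{-3(a^m_i-1)}\bigr\rceil\quad(i=1,2,3).
\]
The numbers being rounded lie in $[2^{M/2},2^M]$, so rounding increases them by a factor of at most $1+\eps$. Let $m<m'$. Then $x^{m'}\,R\,x^m$ fails because of~$f_1$. Moreover, $f_{i+1}(x^m)\ge(1+\eps)^2f_{i+1}(x^{m'})$ for at least two indices~$i$, so $x^m\,R\,x^{m'}$ fails as well. Thus, all $N=\Omega(n^{3/2})$ solutions are needed.
\end{proof}

\section{Conclusion}

We have determined, for a constant number of objectives, the worst-case cost of approximation guarantees that are invariant under permuting the objectives and given by a single profile. As long as the $\lfloor p/2\rfloor$ largest tolerances are at least $2^{-M/2}$, this cost is $\Theta(\Phi(M,\beps))$. Each of these tolerances contributes two factors, except that the last one contributes a single factor if $p$ is even. The remaining tolerances contribute nothing, which places the threshold $\lceil p/2\rceil$ of~\cite{BHRTV24} at the point where the $p-1$ factors are used up.

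Two questions remain open. First, our upper bound is an existence result, and we do not know for which problems with implicitly given feasible sets a profile approximation set of cardinality $\OO(\Phi(M,\beps))$ can be found in time polynomial in the input size and in $\Phi(M,\beps)$. Second, Proposition~\ref{prop:pinned} shows that guarantees that are not invariant under permutations can lead to exponents that are not integers. It would be interesting to know which sets of guarantee vectors still admit a product formula.

\end{document}
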